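# Classification with Gaussians and Fast-Growing Loss: Sharp Exponents without a Bounded Sobolev Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the growth of a convex loss at infinity affects Tikhonov regularization with varying Gaussian kernels. The loss is twice continuously differentiable and exp-concave on $(-1,1)$ and has growth order $r\in[1,\infty]$. The marginal density is square integrable, and the target agrees almost surely with a possibly unbounded function in $H^s(\mathbb R^n)$, where $1/2\le s<n/2$. We find the exact worst-case exponents of the regularization error, of the excess generalization error after projection and, under Massart noise, of the excess misclassification error. Growth slows learning precisely when $s>3/2$ and $r$ exceeds an explicit threshold. So two losses that coincide on $[-1,1]$ can learn the same distribution at polynomially different rates. The upper bounds for learning hold in expectation and use a regularizing function that depends on the sample. The lower bounds hold for one distribution, simultaneously for all kernel widths and all regularization parameters above $\exp(-m^c)$, where $m$ is the sample size and $c>0$ is small.

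**Keywords:** binary classification, varying Gaussian kernels, growth of convex loss, regularization error, Sobolev space, lower bound

## 1. Introduction

We ask whether a fast-growing loss makes classification with Gaussian kernels slower, or only harder to analyze. The setting is that of Xiang and Zhou (2009).

Let $X$ be a compact subset of $\Omega=[0,1]^n$, and let $\rho$ be a distribution on $X\times\{1,-1\}$ with marginal $\rho_X$. Write $f_\rho(x)=\mathbf E(y|x)$ for the regression function, $f_c=\operatorname{sgn}(f_\rho)$ for the Bayes rule, and $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\ne y\}$ for the misclassification error.

**Definition 1** *A convex function $\phi:\mathbb R\to\mathbb R_+$ with smallest zero $1$ is a regular loss of growth order $r\in[1,\infty]$ if it is $C^2$ on $(-1,1)$, satisfies $(\phi')^2\le C_\phi\phi''$ there for some $C_\phi>0$, and*
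$$\lim_{t\to\infty}\frac{\log\Phi(t)}{\log t}=r,\qquad\text{where }\Phi(t)=\phi(t)+\phi(-t).$$

The least-square loss $(1-t)^2$ has order $2$, and the SVM loss $(1-t)_+^r$ with $r>1$ has order $r$. The exponential-hinge loss $\phi_{eh}(t)=(e^{1-t}-1)_+$ of Xiang and Zhou has order $\infty$. The modified Huber loss, equal to $(1-t)_+^2$ for $t\ge-1$ and to $-4t$ otherwise, has order $1$. All of them are regular.

Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space of $K^\sigma(x,x')=\exp\{-|x-x'|^2/(2\sigma^2)\}$ on $\mathbb R^n$. Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, the algorithm returns the sign of
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_\sigma^2\Big\}.\tag{1}$$
Its target $f_\rho^\phi$ is the minimizer, with values in $[-1,1]$, of the generalization error $\mathcal E^\phi(f)=\int\phi(yf(x))\,d\rho$.

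**Definition 2** *The distribution $\rho$ satisfies the Sobolev condition of order $s$ if*
$$\frac{d\rho_X}{dx}\in L^2\qquad\text{and}\qquad f_\rho^\phi=F\quad\rho_X\text{-a.e. for some }F\in H^s(\mathbb R^n).\tag{2}$$
*It satisfies the Massart noise condition (the Tsybakov condition with exponent $\infty$) if*
$$|f_\rho|\ge c_\rho\quad\rho_X\text{-a.e. for some }c_\rho>0.\tag{3}$$

Xiang and Zhou identify fast growth of $\phi$ as the main obstacle to error analysis. They overcome it by constructing uniformly bounded regularizing functions, under (2) and the extra assumption $F\in L^\infty(\mathbb R^n)$. Without that assumption, part (2) of their Theorem 6 bounds the regularization error by $O(\sigma^{s-n(r-1)/2}+\lambda\sigma^{-n})$. This gives no convergence when $r\ge2$ and $s<n/2$, and it does not apply to $\phi_{eh}$.

Since $|F|\le1$ wherever data can fall, boundedness elsewhere may look like a technical assumption. It is not, as our result for the exponential-hinge loss illustrates.

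**Theorem 1** *Let $\phi=\phi_{eh}$, $3/2<s<n/2$ and $\varepsilon>0$. Put*
$$s^*=\frac{3n-2s}{2(n-2s+2)},\qquad\theta_{eh}=\max\Big\{\frac{s^*}{s^*+n},\ \frac{s}{3(n-s)}\Big\}<\frac s{s+n}.$$
*With $\lambda=1/m$ and $\sigma$ a suitable power of $m$, every $\rho$ satisfying (2) and (3) has*
$$\mathbf E\,\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)=O(m^{-\theta_{eh}+\varepsilon}).$$
*Conversely, there are $c>0$, a compact set $X$ and a distribution $\rho$ satisfying (2) and (3) for which, with probability tending to one,*
$$\inf_{\sigma>0,\ \lambda\ge\exp(-m^c)}\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\ge m^{-\theta_{eh}-\varepsilon}.$$
*If $F$ is required to be bounded, both statements hold with $s/(s+n)$ in place of $\theta_{eh}$.*

The infimum is taken after the sample is drawn, so the lower bound covers cross-validation over the stated range. Theorem 3 gives the exponent for every growth order, and Theorem 4 locates the order at which it starts to fall.

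**Remark 1** *Under (2) with bounded $F$, Theorem 3 of Xiang and Zhou (2009) gives at best the exponent $s/(s+2n+2)$ for the excess generalization error. Eberts and Steinwart (2013) obtained sharper bounds for the least-square loss and bounded $F$. These contain the exponent $s/(s+n)$, because $H^s\cap L^\infty\subset B^{s/2}_{4,\infty}$. Lin et al. (2017) treat other losses under Hölder smoothness. Lei et al. (2026) allow unbounded Besov targets on manifolds and reach $s/(s+n)$ for square integrable densities, but for the logistic loss, which grows linearly. We show that $s/(s+n)$ cannot be improved for scheme (1) in the stated parameter range, and that it can fail for unbounded $F$. Convex losses have been compared through lower bounds for linear predictors (Ben-David et al., 2012). We know of no earlier result in which growth alone changes the learning exponent of (1).*

**Remark 2** *The range $3/2<s<n/2$ is known from another problem. There, nonlinear functions fail to act on $H^s$ by composition, a phenomenon discovered by Dahlberg (1979). The number $s^*$ is the smoothness surviving composition in the work of Bourdaud and Sickel (see Runst and Sickel, 1996; Bourdaud and Sickel, 2011). The steep ramps of Section 4 come from Dahlberg's example. Those results do not settle our question, since a regularizing function has to be moderate only on $X$, and in fact only at the sample points.*

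## 2. Sample-Dependent Regularizing Functions and Key Bounds

From now on $1/2\le s<n/2$, $\nu=n-2s$, and $\phi$ is regular of order $r$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on the sample, on $m,\sigma,\lambda$, or on the scales and heights introduced below. The volume of a set $A$ is $|A|$.

For a box $A$, let $A^*$ be the concentric box with doubled sides. Let $\chi_A$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $A$ and supported in $A^*$. All these cutoffs are rescaled translates of one function.

### 2.1 Error Decomposition

Write $\mathcal L(f)=\mathcal E^\phi(f)-\mathcal E^\phi(f_\rho^\phi)$, and let $\mathcal L_{\mathbf z}(f)$ be its empirical counterpart. Let $\pi f$ be the pointwise projection of $f$ onto $[-1,1]$, and put $\mathcal M(f)=\rho_X\{\operatorname{sgn}f\ne f_c\}$. Under (3),
$$c_\rho\mathcal M(f)\le\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal M(f)\lesssim\mathcal L(\pi f)\le\mathcal L(f).\tag{4}$$
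For the third inequality, note that a value of the wrong sign has conditional risk at least $\phi(0)$, by Jensen's inequality. The conditional risk has derivative $\phi'(0)f_\rho(x)$ at $0$ and bounded second derivative near $0$. So its minimum lies below $\phi(0)$ by a fixed amount.

The following bound holds for all comparison functions at once. We may therefore choose one after seeing the sample.

**Lemma 1** *Let $0<\sigma\le1$, $m\ge2$ and $\lambda=1/m$. With confidence $1-1/m$, every $f_0\in\mathcal H_\sigma$ satisfies*
$$\mathcal L(\pi f_{\mathbf z})\le2\big(\mathcal L_{\mathbf z}(f_0)+\lambda\|f_0\|_\sigma^2\big)+C\frac{(\log m)^{n+1}}{m\sigma^n},$$
*where $C$ depends only on $\phi$ and $n$.*

### 2.2 Three Competing Exponents

If we smooth $F$ at a scale $\ell$, the result may have a large size $L=\ell^{-a}$ on small parts of $X$, which we call *spots*. We can either pay the loss on a spot or cut the function off around it. Cutting destroys the fit at nearby points where the smoothed function is of order one. If that function behaves like a polynomial of degree $k$, such points fill a fraction $O(L^{-1/k})$ of the neighborhood.

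For integers $1\le k<s-1/2$ and real $a>0$, define
$$\Gamma_1=s-\frac an\Big(\nu r-n-\frac sk\Big),\qquad\Gamma_2=(k+a)\Big(\frac{n-1}{\nu+2k}+\frac1{2k}\Big),\qquad\Gamma_3=\frac{ns+a\big(n+\frac{n-s}k\big)}{3n-4s},$$
with $\Gamma_1=-\infty$ if $r=\infty$. The first exponent controls the number of spots too costly to keep. The second controls the volume that cutting can damage. The third controls the number of spots that contain a sample point. Set
$$\kappa_r^\circ=\min\Big\{s,\ \inf_{k,a}\max\{\Gamma_1,\Gamma_2\}\Big\},\qquad\kappa_r=\min\Big\{s,\ \inf_{k,a}\max\{\Gamma_1,\Gamma_2,\Gamma_3\}\Big\}.\tag{5}$$
For $s\le3/2$ there is no admissible $k$, and both numbers equal $s$.

### 2.3 Key Bounds

Our first bound is a sharp form of Theorem 6(2) of Xiang and Zhou (2009). It concerns the regularization error
$$\mathcal D(\sigma,\lambda)=\min_{f\in\mathcal H_\sigma}\{\mathcal L(f)+\lambda\|f\|_\sigma^2\}.$$

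**Theorem 2** *Let $1/2\le s<n/2$, let $\phi$ be regular of order $r$, and let $\varepsilon>0$.*

*(a) Under (2), $\mathcal D(\sigma,\lambda)\le C(\sigma^{\kappa_r^\circ-\varepsilon}+\lambda\sigma^{-n})$ for all $0<\sigma\le1$ and $\lambda>0$.*

*(b) There are $c>0$, $X$ and $\rho$ satisfying (2) and (3) such that $\mathcal D(\sigma,\lambda)\ge\sigma^{\kappa_r^\circ+\varepsilon}$ for all small $\sigma$ and all $\lambda\ge\exp(-\sigma^{-c})$.*

Learning rates are governed by the other exponent in (5).

**Theorem 3** *Let $1/2\le s<n/2$, let $\phi$ be regular of order $r$, and let $\varepsilon>0$. Put $\theta_r=\kappa_r/(\kappa_r+n)$.*

*(a) Take $\lambda=1/m$ and $\sigma=m^{-(1+\eta)/(\kappa_r+n)}$ with $\eta>0$ small enough. Under (2),*
$$\mathbf E\,\mathcal L(\pi f_{\mathbf z})\le Cm^{-\theta_r+\varepsilon}.$$

*(b) There are $c>0$, $X$ and $\rho$ satisfying (2) and (3) such that, with probability tending to one,*
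$$\inf_{\sigma>0,\ \lambda\ge\exp(-m^c)}\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\ge m^{-\theta_r-\varepsilon}.$$

*(c) If $F\in L^\infty(\mathbb R^n)$ is added to (2), then (a) and (b) hold with $\kappa_r$ replaced by $s$.*

The constants $C$ depend on $\rho$ only through the norms in the assumptions. By (4), $\theta_r$ is the exact exponent both for the excess generalization error under (2) and for the excess misclassification error under (2) and (3).

## 3. Error Analysis

In this section we prove the upper bounds. The covering numbers in $C(\Omega)$ of the unit ball $B_\sigma$ of $\mathcal H_\sigma$ satisfy
$$\log\mathcal N(B_\sigma,t)\le C_n\sigma^{-n}\big(\log(4/t)\big)^{n+1},\qquad0<\sigma,t\le1.\tag{6}$$
This follows from Theorems 2.1 and 2.4 of Steinwart and Fischer (2021).

### 3.1 Proof of Lemma 1

The function $e^{-\phi/C_\phi}$ is concave on $[-1,1]$. This yields a variance bound in a familiar way (see van Erven et al., 2015). For $|f|\le1$ and $\xi=\phi(yf(x))-\phi(yf_\rho^\phi(x))$, concavity gives
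$$0\le\mathcal L\Big(\frac{f+f_\rho^\phi}2\Big)\le\frac12\mathbf E\xi-C_\phi\mathbf E\log\cosh\frac{\xi}{2C_\phi}.$$
As $\xi$ is bounded, $\mathbf E\xi^2\lesssim\mathbf E\xi$.

Under this variance bound, Lemma 5 of Xiang and Zhou (2009) states the following. There is $c'>0$, depending on $\phi$, such that for every $t>0$, outside an event of probability at most $\mathcal N(B_\sigma,c'\sqrt\lambda\,t)e^{-c'mt}$,
$$\mathcal L(\pi f)-\mathcal L_{\mathbf z}(\pi f)\le4\sqrt{t(\mathcal L(\pi f)+t)}\qquad\text{whenever }\lambda\|f\|_\sigma^2\le\phi(0).$$
Comparison with the zero function in (1) shows that this applies to $f_{\mathbf z}$. Hence $\mathcal L(\pi f_{\mathbf z})\le2\mathcal L_{\mathbf z}(\pi f_{\mathbf z})+17t$. Projection does not increase the loss, so $\mathcal L_{\mathbf z}(\pi f_{\mathbf z})\le\mathcal L_{\mathbf z}(f_0)+\lambda\|f_0\|_\sigma^2$. Finally, take $t$ to be a large multiple of $(\log m)^{n+1}/(m\sigma^n)$ and use (6). ∎

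### 3.2 Construction of the Regularizing Function

Fix a small $\eta>0$, and let $0<\ell\le1/2$ and $\sigma=\ell^{1+\eta}$. Split $F=u+v$, where $\hat u(\xi)=\psi(\ell\xi)\hat F(\xi)$. Here $\psi$ is smooth and even, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Then
$$\|v\|_2\lesssim\ell^s,\qquad\|u\|_{H^t}\lesssim\ell^{s-t}\quad(t\ge s),\qquad\|\nabla^iu\|_\infty\lesssim\ell^{-i-n/2}\quad(i\ge0).\tag{7}$$

Let $\mathcal Q$ consist of the $O(\ell^{-n})$ cubes of a grid of side $\ell$ that meet $\Omega$. The set $X_0=\{x\in\Omega:|F(x)|\le1\}$ has full $\rho_X$-measure. For $Q\in\mathcal Q$ and $L=8,16,32,\dots$, define the spot
$$E_{Q,L}=\{x\in Q\cap X_0:L<|v(x)|\le2L\}.$$
On $X_0$ we have $|v|\le1+|u|$. So only $O(\log(1/\ell))$ heights $L$ occur, all of them $O(\ell^{-n/2})$. If $E_{Q,L}$ is nonempty, then $\sup_Q|u|\ge L-1$.

We claim that $\sum_Q\|v\|_{L^{2n/\nu}(Q)}^2\lesssim|v|_{H^s}^2$, where $|\cdot|_{H^s}$ is the homogeneous seminorm. Both sides scale alike, so we may take $\ell=1$. Summing the Sobolev inequality over unit cubes gives the bound $\|v\|_{H^s}^2$. This is $\lesssim|v|_{H^s}^2$ because $\hat v$ vanishes on the unit ball.

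It follows that $\sum_Q|E_{Q,L}|^{\nu/n}\lesssim L^{-2}$. Also $\rho_X(A)\lesssim|A|^{1/2}$ for every $A$, by (2). Therefore, for every $V>0$,
$$\#\{Q:|E_{Q,L}|>V\}\lesssim L^{-2}V^{-\nu/n},\qquad\rho_X\Big(\bigcup_{|E_{Q,L}|\le V}E_{Q,L}\Big)\lesssim L^{-1}V^{s/n}.\tag{8}$$

For each $L$, let $\mathcal B_L$ be a family of cubes whose spots $E_{Q,L}$ are nonempty. These families are chosen in Section 3.3. Put
$$\mathcal B=\bigcup_L\mathcal B_L,\qquad\tilde u=u\prod_{Q\in\mathcal B}(1-\chi_Q).$$
The cubes $Q^*$ have bounded overlap, so $\|\nabla^i\tilde u\|_\infty\lesssim\ell^{-i-n/2}$ and $\|\tilde u\|_2\lesssim1$, uniformly in $\mathcal B$.

For any integer $J$, Appendix A of Xiang and Zhou (2009) gives a combination $G_\sigma=\sigma^{-n}G_1(\cdot/\sigma)$ of shifted Gaussians with integral one and vanishing moments of orders $1,\dots,J-1$. It satisfies $\|G_\sigma*g\|_\sigma\lesssim\sigma^{-n/2}\|g\|_2$. Define $f_0=G_\sigma*\tilde u$. For $J$ large, Taylor's formula gives
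$$\|f_0-\tilde u\|_\infty\lesssim(\sigma/\ell)^J\ell^{-n/2}\le\ell^s,\qquad\|f_0\|_\sigma^2\lesssim\sigma^{-n}.\tag{9}$$

Let $U_Q=\{x\in Q^*:|u(x)|\le2\}$ and $U=\bigcup_{Q\in\mathcal B}U_Q$. For $x\in X_0$ and $y=\pm1$ we claim that
$$|\phi(yf_0(x))-\phi(yF(x))|\lesssim\ell^s+|v(x)|+\mathbf 1_U(x)+\sum_L\Phi(CL)\sum_{Q\notin\mathcal B_L}\mathbf 1_{E_{Q,L}}(x).\tag{10}$$
There are three cases.

- If $|v(x)|\le8$, then $f_0(x)$ is bounded and we use the local Lipschitz property of $\phi$. Here $\tilde u(x)\ne u(x)$ forces either $|v(x)|>1$ or $x\in U$.
- If $x\in E_{Q,L}$ with $Q\in\mathcal B_L$, then $\tilde u(x)=0$. The left side is $\lesssim1\le|v(x)|$.
- If $x\in E_{Q,L}$ with $Q\notin\mathcal B_L$, then $|f_0(x)|\le CL$.

The volume of $U$ is controlled by the next lemma, proved in Appendix A.

**Lemma 2** *Let $L=\ell^{-a}\ge8$. For any $N$ cubes $Q\in\mathcal Q$ with $\sup_Q|u|\ge L-1$, the union of the sets $U_Q$ has volume*
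$$\lesssim\ell^{2s-\eta}+\sum_{1\le k<s-1/2}\min\big\{N\ell^{n+a/k},\ \ell^{2\Gamma_2(k,a)}\big\}.$$

### 3.3 Proof of the Upper Bounds in Theorems 2 and 3

Given $0<\kappa\le s$, call a spot *small* if $|E_{Q,L}|\le(\ell^\kappa L^{1-r})^{n/s}$, and *large* otherwise. For $r=\infty$ the small spots are the null ones. For $r<\infty$ we have $\Phi(CL)\lesssim\ell^{-\eta}L^r$. In either case, by (8),
$$\sum_L\Phi(CL)\sum_{E_{Q,L}\text{ small}}\rho_X(E_{Q,L})\lesssim\ell^{\kappa-2\eta}.\tag{11}$$
For $r<\infty$, (8) also bounds the number of large spots of height $L=\ell^{-a}$ by a multiple of $N_1=L^{-2}(L^{r-1}\ell^{-\kappa})^{\nu/s}$. Direct substitution gives
$$N_1\ell^{n+a/k}=\ell^{2\kappa+\frac ns(\Gamma_1-\kappa)}.\tag{12}$$

*Theorem 2(a).* It suffices to treat small $\sigma$. Take $\kappa=\kappa_r^\circ$, and let $\mathcal B_L$ consist of the cubes whose spot $E_{Q,L}$ is large. For every $(k,a)$, either $\Gamma_1\ge\kappa$ or $\Gamma_2\ge\kappa$. Lemma 2 and (12), summed over $L$, give $|U|\lesssim\ell^{2\kappa-2\eta}$. Hence $\rho_X(U)\lesssim\ell^{\kappa-\eta}$. Also $\int|v|\,d\rho_X\lesssim\ell^s$. Integrating (10) and using (11), we get $\mathcal L(f_0)\lesssim\ell^{\kappa-2\eta}$. Together with (9), this proves the claim for $\eta$ small.

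*Theorem 3(a).* It suffices to treat large $m$. Take $\kappa=\kappa_r$ and $\ell=m^{-1/(n+\kappa)}$. Now let $\mathcal B_L$ consist of the cubes whose spot $E_{Q,L}$ is large *and contains a sample point*. By (8), for every $V>0$,
$$\mathbf E\,\#\mathcal B_L\lesssim L^{-2}V^{-\nu/n}+mL^{-1}V^{s/n}.$$
The choice $V=(mL)^{-n/(n-s)}$ makes both terms equal to $N_3=L^{-2}(mL)^{\nu/(n-s)}$, and
$$N_3\ell^{n+a/k}=\ell^{2\kappa+\frac{3n-4s}{n-s}(\Gamma_3-\kappa)}.\tag{13}$$
For every $(k,a)$, one of the three exponents is at least $\kappa$. So Lemma 2, (12) and (13) give $\mathbf E|U|\lesssim\ell^{2\kappa-2\eta}$, and thus $\mathbf E\rho_X(U)\lesssim\ell^{\kappa-\eta}$.

We need the same bound for the empirical marginal $\rho_{\mathbf x}$. Each set $U_Q$ is deterministic. The inequality $(t-2p)_+\le(t-p)^2/(4p)$ for $p>0$ gives $\mathbf E(\rho_{\mathbf x}(U_Q)-2\rho_X(U_Q))_+\le1/m$. By bounded overlap,
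$$\mathbf E\rho_{\mathbf x}(U)\lesssim\mathbf E\rho_X(U)+\ell^{-n}/m\lesssim\ell^{\kappa-\eta}.$$

At a sample point, only small spots contribute to the last term of (10). Therefore
$$\mathbf E|\mathcal L_{\mathbf z}(f_0)|\lesssim\ell^{\kappa-2\eta}.$$
Since $\mathcal L(\pi f_{\mathbf z})$ is bounded, Lemma 1 and (9) yield
$$\mathbf E\mathcal L(\pi f_{\mathbf z})\lesssim\ell^{\kappa-2\eta}+\ell^{\kappa-n\eta}(\log m)^{n+1}.$$
This proves the claim for $\eta$ small.

*Upper bound in Theorem 3(c).* If $F$ is bounded, so is $u$. Take $\kappa=s$ and $\mathcal B=\emptyset$. Then $f_0$ is bounded, (10) holds with only its first two terms, and we conclude in the same way. ∎

## 4. Lower Bounds

Our distribution has three pieces at every dyadic scale. Clusters defeat narrow kernels, stripes defeat very wide kernels, and ramps with spots defeat the widths in between. The spots exploit the ability of a light set of points to steer a convex risk minimizer, as in Long and Servedio (2010).

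We use two standard facts. For $\sigma\le\sigma'$, a unit vector $\omega$ and $J\ge1$,
$$\|f\|_\sigma\le(\sigma'/\sigma)^{n/2}\|f\|_{\sigma'},\qquad\frac{\|\partial_\omega^Jf\|_\infty}{J!}\le\Big(\frac{2e}{J\sigma^2}\Big)^{J/2}\|f\|_\sigma.\tag{14}$$
The first follows from $\|f\|_\sigma^2=c_n\sigma^{-n}\int|\hat f|^2e^{\sigma^2|\xi|^2/2}d\xi$. The second follows from the reproducing bound $|\partial_\omega^Jf|\le\sigma^{-J}\sqrt{(2J-1)!!}\,\|f\|_\sigma$.

### 4.1 Construction of the Distribution

Fix $\kappa<n/2$ slightly larger than $\kappa_r$. For Theorem 3(c), take it slightly larger than $s$.

- *Case I: Theorem 3(b) with $\kappa_r<s$.* Choose $k$, $a$ and a finite $r'\in(0,r)$ such that $\kappa>\max\{\Gamma_1,\Gamma_2,\Gamma_3\}$, where $\Gamma_1$ is computed with $r'$ in place of $r$.
- *Case II: otherwise.* Here $\kappa>s$. Take $k=1$, $r'=1/2$, and $a>0$ with $s(1+a)<\kappa$.

In both cases $\Phi(t)\ge t^{r'}$ for large $t$, and
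$$1+a/k<2\kappa<n.\tag{15}$$
Next we fix a small $\delta>0$ and then a large $j_0$.

For each level $j\ge j_0$, reserve three cubes of side $j^{-2}$ in $[0,1/2]^n$, each at distance at least $j^{-2}$ from every other reserved cube. Put
$$\ell=2^{-j},\qquad\mu=\ell^\kappa,\qquad L=\ell^{-a},\qquad w=\ell^{1+a/k},\qquad R=\ell\lceil\ell^{-3\delta}\rceil.$$
The three pieces below are translated into the three cubes of level $j$. We write $x^{(1)}$ for the first coordinate of $x$ and $e_1$ for the first unit vector.

**Ramp with spots.** Let $h$ be the least multiple of $R$ with $h^{n-1}w\ge\ell^{2\kappa-\delta}$. By (15), $h/R\to\infty$ and $h$ is at most a positive power of $\ell$.

Let $p$ be the polynomial of degree $k$ with $p(i)=(-1)^i/2$ for $i=0,\dots,k$. Fix $\tau\in(0,1)$ such that $1/4\le(-1)^ip\le3/4$ on each $[i,i+\tau]$. Define the slabs
$$S_i=[iw,(i+\tau)w]\times[0,h]^{n-1},\qquad S=S_0\cup\dots\cup S_k.$$
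Spread mass $\mu$ uniformly on $S_0$ and mass $c_0\mu$ uniformly on each other slab. The constant $c_0$ is fixed below.

Divide $[0,R]\times[0,h]^{n-1}$ into cubes of side $R$, called *blocks*, and divide these into cubes of side $\ell$. Let $N$ be the total number of the smaller cubes. At the center of each, place a cube of side $b$, called a spot, with uniform mass $\mu'/N$, where
$$\mu'=\ell^{-4n\delta}\max\{\mu L^{-r'},\ N\ell^{n+\kappa}\},\qquad Nb^n=\ell^{-\delta}\mu'^2.\tag{16}$$
Since $N\ell^n\le R$, we have $\mu'=o(\mu)$ for small $\delta$. Hence $Nb^n\le h^{n-1}w\le N\ell^{n-1}w$, so $b=o(\ell)$. The doubled spots are therefore disjoint from each other and from the slabs.

With $q(x)=p(x^{(1)}/w)-1/2$, define
$$F_j=\Big(\chi_{[0,h]^n}-\sum_{\text{spots }E}\chi_E\Big)q\quad\text{in Case I},\qquad F_j=\chi_{[0,2w]\times[0,h]^{n-1}}\,q\quad\text{in Case II}.$$
Then $1/2+F_j$ equals $p(x^{(1)}/w)$ on the slabs and $1/2$ on the spots.

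**Clusters.** Let $D=\ell^{1-5\delta}$. Place $M\asymp(j^2D)^{-n}$ balls of diameter $D/4$ on a grid of spacing $D$. Give each ball uniform mass $\ell^{n+\kappa}$.

**Stripes.** Let $\beta=\ell^{(2s+1)/\nu}$ and
$$F_j'=\tfrac12\chi_{[0,\beta]^n}\big(\cos(2\pi x^{(1)}/(\beta\ell))-1\big).$$
Use Lebesgue measure on the part of $[0,\beta]^n$ where the cosine has modulus at least $1/2$.

Spread the remaining mass uniformly on $[3/4,1]^n$, and let $X$ be the support of the resulting measure $\rho_X$. Put
$$F=\tfrac12\chi_\Omega+\sum_{j\ge j_0}(F_j+F_j'),\qquad P(y=1|x)=\frac{\phi'(-F(x))}{\phi'(F(x))+\phi'(-F(x))}.$$
Almost surely $1/4\le|F|\le3/4$, and the first-order condition shows that $f_\rho^\phi=F$. On $(-1,1)$ the derivative $\phi'$ is negative and strictly increasing. So $f_c=\operatorname{sgn}F$, condition (3) holds with $c_\rho$ depending only on $\phi$, and both labels have conditional probability bounded away from zero. We take $c_0=c_\rho/(2k)$, and $j_0$ so large that $\mathbf Ey>0$.

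**Lemma 3** *For small $\delta$, this distribution satisfies (2). In Case II, $F$ is bounded.*

**Proof** The squared $L^2$ norm of the density at level $j$ is $\lesssim\ell^\delta+\ell^{2\kappa}+\beta^n$, which is summable.

Suppose a function $g$ is supported on a set of volume $V$ and satisfies $|\nabla^ig|\lesssim At^{-i}$ for $0\le i\le\lceil s\rceil$, with $t\le1$. Interpolation between integer orders gives $\|g\|_{H^s}^2\lesssim A^2Vt^{-2s}$. Thus $\|F_j'\|_{H^s}^2\lesssim\beta^\nu\ell^{-2s}=\ell$. In Case II, the functions $F_j$ are uniformly bounded and $\|F_j\|_{H^s}^2\lesssim\ell^{2\kappa-2s(1+a)-\delta}$. In Case I,
$$\|F_j\|_{H^s}^2\lesssim(h/w)^{2k}h^\nu+N(R/w)^{2k}b^\nu.\tag{17}$$
Up to factors $\ell^{O(\delta)}$, we have $h^{n-1}=\ell^{2\kappa-1-a/k}$ and $N=\ell^{2\kappa-n-a/k}$, and the second term is $L^2N^{2s/n}\mu'^{\,2\nu/n}$. Substitution bounds (17) by
$$\ell^{-O(\delta)}\Big(\ell^{\frac{2(\nu+2k)}{n-1}(\kappa-\Gamma_2)}+\ell^{2(\kappa-\Gamma_1)}+\ell^{\frac{2(3n-4s)}n(\kappa-\Gamma_3)}\Big).\tag{18}$$
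The last two terms come from the two entries of the maximum in (16). For small $\delta$ all exponents are positive, so the series for $F$ converges in $H^s$. ∎

### 4.2 Functions That Are Moderate on the Spots

At level $j$, put
$$\sigma_0=\ell^{1-4\delta},\qquad\mathcal F=\{f\in\mathcal H_{\sigma_0}:\|f\|_{\sigma_0}\le\exp(\ell^{-\delta})\}.$$
Call a spot *violated* by $f$ if $|f|>L$ everywhere on it. The next lemma says that a function with few violated spots can classify the slabs correctly only by being close to zero there.

**Lemma 4** *Along a sequence of levels $j\to\infty$, let $f\in\mathcal F$ violate $O(\ell^{4n\delta}N)$ spots and satisfy $\mathcal M(f)=o(\mu)$. Then $\int_S\min\{1,|f|\}\,d\rho_X=o(\mu)$.*

**Proof** Each block contains $O(\ell^{-3n\delta})$ spots. So all but a fraction $o(1)$ of the blocks contain no violated spot. Fix such a block. Let $P$ be the Taylor polynomial of $f$ at its center, of degree less than $J=\lceil\ell^{-\delta}\rceil$. By (14), on the block,
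$$|f-P|\le e^J(CR/\sigma_0)^J\le\ell.$$

Write $\|P\|$ for the maximum of $|P|$ on the block. Markov's inequality for polynomials gives
$$\|\partial_iP\|\le2J^2R^{-1}\|P\|\lesssim\ell^{\delta-1}\|P\|.$$
Every point of the block is within $\sqrt n\,\ell$ of a point where $|P|\le L+1$. Hence $\|P\|\le L+1+C\ell^\delta\|P\|$, so $\|P\|\le3L$. We apply Markov's inequality $k$ times and use $L(w/\ell)^k=1$. For $x\in S_0$ in this block, we obtain
$$\Big|\sum_{i=0}^k(-1)^i\binom kif(x+iwe_1)\Big|\le w^k\|\partial_1^kP\|+2^k\ell=o(1).$$

For all but a fraction $o(1)$ of the points $x\in S_0$, the $k+1$ points $x+iwe_1\in S_i$ are all classified correctly. Then every term of the sum is nonnegative, so every term is $o(1)$. ∎

### 4.3 Proof of the Lower Bounds in Theorem 3

Given $m$, choose the level $j$ with $\ell^{-(n+\kappa)}\le m<(\ell/2)^{-(n+\kappa)}$. Then $\mu\asymp m^{-\kappa/(n+\kappa)}$ and $m\mu\asymp\ell^{-n}$. Let $c\in(0,1)$ be small enough that $m^c\le\ell^{-\delta}$. It will be decreased once more below.

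The following four events have probability tending to one.

**(E1)** For each label, the number of sample points with that label in each spot of level $j$, and in each intersection of a slab with a block, is $1+o(1)$ times its mean. Indeed, there are polynomially many such counts and their means are $\gtrsim\ell^{-\delta}$, so Chernoff's bound applies.

**(E2)** Uniformly over $f\in\mathcal F$, we have $\int_S\min\{1,|f|\}\,d(\rho_{\mathbf x}-\rho_X)=o(\mu)$. Indeed, (6) gives $\log\mathcal N(\mathcal F,\ell)\lesssim\ell^{-n+(3n-1)\delta}=o(m\mu)$. Apply Bernstein's inequality on a net, with variances $O(\mu)$.

**(E3)** A fixed positive fraction of the $M$ clusters of level $j$ contain exactly one sample point, and that point has label $-1$. Indeed, the expected number of such clusters is $\gtrsim M$. Changing one sample point changes the number by at most $2$, and $M/\sqrt m\to\infty$. So the bounded differences inequality applies.

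**(E4)** $\frac1m\sum_iy_i=\mathbf Ey+o(1)$.

The rest of the proof is deterministic. Assume (E1)–(E4), let $\sigma>0$ and $\lambda\ge\exp(-m^c)$, and write $f=f_{\mathbf z}$ and $t_i=y_if(x_i)$. The optimality condition for (1) is
$$2\lambda f=\frac1m\sum_i\alpha_iy_iK^\sigma(\cdot,x_i),\qquad-\alpha_i\in\partial\phi(t_i).\tag{19}$$
Put $\bar\alpha=-\phi'(0)>0$. Convexity and $\phi(1)=0$ give
$$\alpha_it_i\le\bar\alpha,\qquad\phi(t_i)\le\phi(0)-\alpha_it_i,\qquad|\alpha_i|\le C+|\alpha_it_i|.\tag{20}$$
Since $\frac1m\sum_i\alpha_it_i=2\lambda\|f\|_\sigma^2\ge0$, we get $\frac1m\sum_i|\alpha_it_i|\le2\bar\alpha$. Thus
$$\frac1m\sum_i|\alpha_i|\lesssim1.\tag{21}$$

**Narrow kernels: $\sigma\le\sigma_0$.** Here $D^2/\sigma^2\ge m^{2c}$. Take a cluster as in (E3), with sample point $x_i$. For $x$ in this cluster, (19) and (21) give
$$2\lambda f(x)=-\frac{\alpha_i}mK^\sigma(x,x_i)+O\big(e^{-9D^2/(32\sigma^2)}\big),\qquad K^\sigma(x,x_i)\ge e^{-D^2/(32\sigma^2)}.$$
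If $t_i\le1/2$, then $\alpha_i\ge|\phi'(1/2)|$. If $t_i>1/2$, taking $x=x_i$ shows that $\alpha_i/m\ge\lambda/2$. In both cases $\alpha_i/m\ge\frac12e^{-m^c}$ for large $m$. The first term then dominates, so $f<0$ on the whole cluster, whereas $f_c=1$ there. Hence
$$\mathcal M(f)\gtrsim M\ell^{n+\kappa}\asymp j^{-2n}\ell^{5n\delta}\mu.\tag{22}$$

**Intermediate kernels: $\sigma_0\le\sigma\le m^{-c}$.** We show that $\mathcal M(f)\gtrsim\mu$. If not, there is a sequence of sample sizes, samples and parameters as above along which $\mathcal M(f)=o(\mu)$. By (14) and $\lambda\|f\|_\sigma^2\le\phi(0)$, we have $f\in\mathcal F$.

*Step 1: the loss on the ramp piece is $O(\mu)$.* Let $I$ index the sample points in the slabs and spots of level $j$, so that $\#I\lesssim m\mu$. Put
$$G=\frac1m\sum_{i\in I}\alpha_iy_iK^\sigma(\cdot,x_i).$$
All other sample points are at distance at least $j^{-2}$ from this piece. By (21), on the piece,
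$$|2\lambda f-G|\lesssim\zeta_m:=\exp\{-m^{2c}/(2j^4)\}.$$
Both $\zeta_m$ and $\zeta_m/\lambda$ decay faster than every power of $m$. Consequently
$$\frac1m\sum_{i\in I}\alpha_it_i\ge\frac{\|G\|_\sigma^2-C\zeta_m}{2\lambda}\ge-o(\mu).$$
With (20), this yields
$$\frac1m\sum_{i\in I}|\alpha_it_i|\lesssim\mu,\qquad\frac1m\sum_{i\in I}\phi(t_i)\lesssim\mu.\tag{23}$$

*Step 2: the coefficients are nearly constant.* On a violated spot, $f$ has constant sign. By (E1), the spot contributes $\gtrsim\Phi(L)\mu'/N\ge\ell^{-4n\delta}\mu/N$ to the second expression in (23). So $f$ violates $O(\ell^{4n\delta}N)$ spots, and Lemma 4 applies. Using (E2), (E1) and $\mu'=o(\mu)$, we get
$$\frac1m\sum_{i\in I}\min\{1,|t_i|\}=o(\mu).$$
Since $\phi$ is $C^2$ near $0$, for every $T\ge1$ there is $C_T$ with
$$|\alpha_i-\bar\alpha|\le C_T\min\{1,|t_i|\}+|\alpha_it_i|/T.$$
Sum over $I$, use (23), and let first $m$ and then $T$ tend to infinity. This gives
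$$\frac1m\sum_{i\in I}|\alpha_i-\bar\alpha|=o(\mu).\tag{24}$$

*Step 3: the heavy slab determines the sign.* Let $\bar x_i$ be the center of the block containing $x_i$. Put
$$G_0=\frac{\bar\alpha}m\sum_{i\in I}y_iK^\sigma(\cdot,\bar x_i),\qquad\gamma=\min\{1,\sigma/h\}^{n-1}.$$
For any $x'$, the averages of $K^\sigma(\cdot,x')$ and $K^{2\sigma}(\cdot,x')$ over $S_1$ are $\lesssim\gamma$. Moreover $R/\sigma\to0$, and
$$|K^\sigma(\cdot,x_i)-K^\sigma(\cdot,\bar x_i)|\lesssim(R/\sigma)K^{2\sigma}(\cdot,x_i).$$
By (24), the average of $|2\lambda f-G_0|$ over $S_1$ is therefore $o(\mu\gamma)$.

By (E1) and the choice of $c_0$, the labels in each block have sum $\gtrsim m\mu(R/h)^{n-1}$. Every point of $S_1$ is within distance $O(\sigma)$ of $\gtrsim(\min\{\sigma,h\}/R)^{n-1}$ block centers. So $G_0\gtrsim\mu\gamma$ throughout $S_1$. Hence $f>0$ on all but a fraction $o(1)$ of $S_1$. As $f_c=-1$ on $S_1$, this contradicts $\mathcal M(f)=o(\mu)$.

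**Wide kernels: $\sigma\ge m^{-c}$.** By (14), for large $m$, Lagrange interpolation of $f$ at any $J\ge m^{3c}$ points of a segment in $\Omega$ has error at most $e^{-J}\|f\|_\sigma$ on that segment.

Use the stripes of a level $j'$ with $2^{j'}\asymp m^{4c}$. Their cube has side $\beta=m^{-O(c)}$. We decrease $c$ so that $\beta^n\ge\mu$, and claim that $\mathcal M(f)\ge\beta^n/12$.

Suppose not. Each segment crossing this cube in direction $e_1$ contains $2^{j'}$ periods of the cosine. If an open period contains no zero of $f$, a third of its length is misclassified. So at least half of the segments contain at least $2^{j'-1}$ zeros. Interpolating at these zeros gives $|f|\le\exp(-2^{j'-1})\|f\|_\sigma$ on a set $A$ with $|A|\ge\beta^n/2$.

Let $x\in\Omega$. By polar coordinates, some ray from $x$ meets $A$ in length $\gtrsim\beta^n$. On this ray choose $J=\lceil m^{3c}\rceil$ points of $A$ at mutual distances $\gtrsim\beta^n/J$. Interpolation at them gives
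$$|f(x)|\le\big(e^{-J}+J(CJ\beta^{-n})^J\exp(-2^{j'-1})\big)\|f\|_\sigma\le2e^{-J}\|f\|_\sigma.$$
By (21), $2\lambda\|f\|_\sigma^2=\frac1m\sum_i\alpha_it_i\lesssim e^{-J}\|f\|_\sigma$. Thus $\lambda\|f\|_\sigma\lesssim e^{-J}$ and $\|f\|_\sigma=o(1)$. In particular $\alpha_i=\bar\alpha+o(1)$ uniformly in $i$.

Now take $g=K^{\sigma'}(\cdot,0)$ with $\sigma'=\max\{\sigma,m\}$. Then $g=1+o(1)$ on $\Omega$, and $\|g\|_\sigma\le m^n$ by (14). The inner product of (19) with $g$, together with (E4), gives
$$\bar\alpha\,\mathbf Ey+o(1)=2\lambda\langle f,g\rangle_\sigma\lesssim m^ne^{-J}.$$
This is impossible for large $m$, because $\mathbf Ey>0$.

So (22) holds in all three ranges. By (4), the lower bounds in (b) and (c) follow once $\kappa$ is close enough to $\kappa_r$ or to $s$, respectively, and $\delta$ is small enough. ∎

### 4.4 Proof of Theorem 2(b)

Repeat the construction with $\kappa_r^\circ$ in place of $\kappa_r$, and delete the second entry of the maximum in (16). The last term of (18) disappears, so $\kappa>\Gamma_3$ is no longer needed. Lemma 4 is unchanged.

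For small $\sigma$, take the first level with $\sigma_0\le\sigma$, and let $f$ attain $\mathcal D(\sigma,\lambda)$. If $\lambda\ge\exp(-\sigma^{-\delta})$, then $f\in\mathcal F$ by (14).

Suppose that $\mathcal L(f)=o(\mu)$ along a sequence $\sigma\to0$. The conditional excess risk is nonnegative everywhere and is $\gtrsim\Phi(L)$ on a violated spot. So $f$ violates $O(\ell^{4n\delta}N)$ spots. Also $\mathcal M(f)=o(\mu)$ by (4). Lemma 4 shows that $f=o(1)$ on most of $S_0$. But the conditional excess risk of a value near $0$ is bounded below, as noted after (4). This is a contradiction.

Hence $\mathcal D(\sigma,\lambda)\gtrsim\mu\asymp\sigma^{\kappa/(1-4\delta)}$, which proves the claim. ∎

## 5. Deriving Learning Rates

We now evaluate the exponents. The first result says exactly when growth matters.

**Theorem 4** *Let $1/2\le s<n/2$. If $s\le3/2$, then $\theta_r=s/(s+n)$ for every $r\in[1,\infty]$. If $s>3/2$, let $k_0$ be the largest integer less than $s-1/2$. Then*
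$$\theta_r<\frac s{s+n}\quad\text{if and only if}\quad r>r_0:=\frac{n+s/k_0}{n-2s}.$$

**Proof** The first statement is immediate from (5). At $a=0$, the inequality $\Gamma_2<s$ is equivalent to $k<s-1/2$, and $\Gamma_3<s$ is equivalent to $s<n/2$. So both hold for every admissible $k$ when $a$ is small. For $a>0$, the inequality $\Gamma_1<s$ is equivalent to $\nu r>n+s/k$. This condition is weakest for $k=k_0$. ∎

For fixed $s>3/2$, the threshold $r_0$ tends to $1$ as $n\to\infty$. So every growth order $r>1$ lowers the worst-case exponent in high enough dimension.

### 5.1 Proof of Theorem 1

For $r=\infty$ we have $\Gamma_1=-\infty$. The exponents $\Gamma_2$ and $\Gamma_3$ increase with $a$. At $a=0$, $\Gamma_2$ increases with $k$ and equals $s^*$ for $k=1$, while $\Gamma_3$ does not depend on $k$. Hence
$$\kappa_\infty^\circ=s^*,\qquad\kappa_\infty=\max\Big\{s^*,\frac{ns}{3n-4s}\Big\}.$$
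This gives $\theta_\infty=\theta_{eh}$. Theorem 1 now follows from Theorems 3 and 4 and from (4). ∎

Two examples show what the exponents mean.

**Example 1** *The least-square loss and the modified Huber loss agree on $[-1,1]$. They have the same target $f_\rho$ and the same generalization error after projection. Let $s=2$, so that $r_0=(n+2)/(n-4)$. For $n\ge11$ we have $r_0<2$. Take the distribution of Theorem 3(b) for the least-square loss, with $\varepsilon$ small. On it, the modified Huber scheme has a polynomially smaller excess misclassification error than the least-square scheme, however the latter chooses $\sigma>0$ and $\lambda\ge\exp(-m^c)$.*

**Example 2** *Let $\phi=\phi_{eh}$, $n=100$ and $s=10$. The exact exponent is $1/11$ for bounded $F$ and $1/27$ in general. The variance bound of Section 3.1 extends to all uniformly bounded $f$, since $\phi(yf)-\phi(y\pi f)$ is then bounded and nonnegative. So for bounded $F$, Theorem 3 of Xiang and Zhou (2009) gives the exponent $10/212>1/27$. That theorem thus becomes false if the boundedness assumption is deleted.*

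*Here also $\kappa_\infty^\circ=70/41$, while $\kappa_\infty=50/13$. Take the distribution of Theorem 2(b) and the parameters of Theorem 3(a). The regularization error is then polynomially larger than $\mathbf E\mathcal L(\pi f_{\mathbf z})$. So no error bound that contains $\mathcal D(\sigma,\lambda)$ as a summand is sharp at these parameters.*

## 6. Further Discussion

We close with three comments on the scope of the results.

The first concerns the density. The effect of growth persists when $d\rho_X/dx$ is bounded. For $\phi_{eh}$ and $3/2<s<n/2$, choose
$$\max\{2s^*,\ ns/(n-s)\}<\kappa<2s.$$
Use Case I with $k=1$, $a$ small and $r'$ large. Define $h$ by the requirement $h^{n-1}w\ge\mu$, and $b$ by $Nb^n=\mu'$. The density is then bounded, and $1+a<\kappa<n$ replaces (15). Up to factors $\ell^{O(a+\delta)}$, the terms of (17) are $\ell^{(\nu+2)(\kappa-2s^*)/(n-1)}$ and $\ell^{2\kappa(n-s)/n-2s}$. Both exponents are positive, and Sections 4.2 and 4.3 apply unchanged. So the exponent for $\phi_{eh}$ is strictly below $2s/(2s+n)$. The least-square scheme attains $2s/(2s+n)$ up to $\varepsilon$ for bounded densities. This follows from Lemma 1, since $\mathcal B=\emptyset$ gives $\mathcal L(f_0)\lesssim\ell^{2s}$.

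The second concerns the support. Suppose $|F|\le1$ almost everywhere on a Lipschitz domain that carries $\rho_X$. Then the extension operator of Stein (1970) produces a bounded extension in $H^s$, and the upper bound in Theorem 3(c) applies. So the irregular support in our construction is essential.

The last concerns what remains open. Our lower bounds are for scheme (1) and are not minimax bounds over all algorithms. They do not cover $\lambda<\exp(-m^c)$. We also have not determined the exact misclassification exponent when (3) is weakened to a Tsybakov condition with finite exponent.

## Appendix A. Sublevel Sets of Smoothed Sobolev Functions

This appendix proves Lemma 2. We need two facts in one variable. The first is the classical sublevel set estimate (see Carbery et al., 1999): if $|g^{(k)}|\ge T$ on an interval, then within that interval
$$|\{|g|\le2\}|\le C_kT^{-1/k}.\tag{25}$$

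The second is the embedding of $H^t(\mathbb R)$ into the functions of bounded quadratic variation. For $t>1/2$, $h>0$ and disjoint intervals $(a_i,b_i)$,
$$\sum_i|g(b_i)-g(a_i)|^2\lesssim h^{-1}\|g\|_2^2+h^{2t-1}|g|_{H^t}^2.\tag{26}$$
To verify it, scale to $h=1$ and reduce to $t<1$. For an interval of length at most $1$, the fractional Morrey inequality bounds its term by a multiple of
$$\iint_{(a_i,b_i)^2}\frac{|g(x)-g(x')|^2}{|x-x'|^{1+2t}}\,dx\,dx'.$$
For a longer interval, bound $|g(a_i)|$ and $|g(b_i)|$ by the $H^t$ norms on $(a_i,a_i+1)$ and $(b_i-1,b_i)$. Summing gives (26).

### A.1 Proof of Lemma 2

Fix an integer $k_1>s+1$. Fix also a finite set $\Theta$ of unit vectors on which no nonzero homogeneous polynomial of degree less than $k_1$ vanishes identically.

*Rough cubes.* The Sobolev inequality on each $Q^*$, together with (7), gives
$$\sum_Q\Big(\ell^{k_1}\sup_{Q^*}|\nabla^{k_1}u|\Big)^2\lesssim\ell^{-n}\sum_{i=k_1}^{k_1+n}\ell^{2i}\|\nabla^iu\|_2^2\lesssim\ell^{2s-n}.$$
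Call $Q$ rough if $\ell^{k_1}\sup_{Q^*}|\nabla^{k_1}u|>c_2L$, where $c_2$ is a small constant. The sets $Q^*$ of the rough cubes have total volume $\lesssim\ell^{2s}$, and we discard these cubes.

*A large derivative.* Let $Q$ be one of the remaining cubes and $x\in U_Q$. At some point of $Q^*$, the value of $u$ differs from $u(x)$ by at least $L-3\ge L/2$. For small $c_2$, the Taylor remainder of order $k_1$ at $x$ is at most $L/4$ on $Q^*$. By equivalence of norms on homogeneous polynomials, $x$ lies in one of the sets
$$W_{k,\omega}=\{|u|\le2,\ |\partial_\omega^ku|\ge T\},\qquad T=c_1\ell^{-k-a},\quad1\le k<k_1,\quad\omega\in\Theta.$$
Here $c_1>0$ does not depend on $c_2$. Fix $k$ and $\omega$, and write $W=W_{k,\omega}$ and $g=\partial_\omega^ku$.

*The local bound.* If $c_2$ is small enough, $g$ is within $T/4$ of a polynomial $P$ of degree less than $k_1$ on $Q^*$. On a segment in $Q^*$ parallel to $\omega$, the set $\{|P|\ge3T/4\}$ consists of at most $2k_1$ intervals. They cover the part of $W$ on the segment, and $|g|\ge T/2$ on them. By (25),
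$$|W\cap Q^*|\lesssim\ell^{n-1}T^{-1/k}\lesssim\ell^{n+a/k}.$$
Summing over the cubes gives the bound $N\ell^{n+a/k}$.

*The global bound.* For $y\in\omega^\perp$, let $n_y$ count the components of $\{|g|>T/2\}$ on the line $y+\mathbb R\omega$ that meet $\{|g|\ge T\}$. By (25),
$$|W|\lesssim T^{-1/k}\int_{\omega^\perp}n_y\,dy.\tag{27}$$
Since $g$ vanishes at infinity, the line contains $n_y$ disjoint intervals across each of which $g$ changes by at least $T/2$.

Suppose first that $k\ge s-1/2$. Apply (26) on each line with $h=1$ and $t=(1+\eta)/2$, and integrate over $y$. By (7) and (27),
$$|W|\lesssim T^{-2-1/k}\|u\|_{H^{k+t}}^2\lesssim\ell^{2k+1}\ell^{2s-2k-1-\eta}=\ell^{2s-\eta}.$$

Now suppose that $k<s-1/2$, and put $t=s-k>1/2$. Split $g=g_0+g_1$ into the frequencies $|\xi|\le1/h$ and $|\xi|>1/h$. The Schwarz inequality gives $\|g_0\|_\infty\lesssim h^{-k-\nu/2}$. Choose $h\asymp T^{-2/(\nu+2k)}$ so that $\|g_0\|_\infty\le T/8$. Then $g_1$ changes by at least $T/4$ across each of the intervals above. Also $\|g_1\|_2\lesssim h^t$ and $|g_1|_{H^t}\lesssim1$. Integrating (26) over $y$, we get
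$$\int_{\omega^\perp}n_y\,dy\lesssim T^{-2}h^{2t-1}\asymp h^{n-1}\asymp T^{-\frac{2(n-1)}{\nu+2k}}.$$
Since $T\asymp\ell^{-(k+a)}$, (27) yields $|W|\lesssim\ell^{2\Gamma_2(k,a)}$. Summing over the finitely many pairs $(k,\omega)$ completes the proof. ∎
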